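# Repeated Views in Place of Labels: Running Any Statistical Query Learner on the Components of a Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $k$ arbitrary distributions in which each object is observed in $2m$ views, independent and identically distributed given its cluster. We show that any statistical query algorithm with tolerance $\tau$ can be run on the hidden components, singly or in pairs. The output is a list containing the algorithm's result for every component or pair of non-negligible weight. Up to polynomial factors, the cost is $(k/\tau)^{O(mk^{1/m})}$, which is quasi-polynomial with $O(\log k)$ views. The simulation needs no rank condition, no separation and no assumption on the shape of the components.

Consequently, $O(\log k)$ such views suffice to cluster in quasi-polynomial time whenever each two components can be told apart by an efficient supervised statistical query learner. This includes arbitrary distributions on a polynomial-precision grid whose supports have disjoint convex hulls. We obtain a similar reduction for density estimation. Among statistical query algorithms, and for small $\tau$, the exponent of the general reduction is optimal up to a constant factor, both for each fixed even number of views and for logarithmically many.

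## 1 Introduction

A second view of an object carries information about its cluster, and so can do some of the work of a label. Chaudhuri, Kakade, Livescu and Sridharan [CKLS09] made this precise for mixture models. If two views are uncorrelated within each cluster and their cross-covariance has rank $k-1$, then Canonical Correlation Analysis (CCA) finds the span of the cluster means. Gaussian, log-concave and product components can then be clustered, provided that their means are far apart relative to their spread.

A learner with labels can do much more. It can separate two clusters of any shape whose convex hulls almost touch. It does so adaptively, choosing each statistic in the light of those already computed. Even if the cluster means satisfy a rank condition, these later statistics need not.

We ask how many views are needed to take the place of labels in such a computation, and at what cost. We answer this for repeated views and for algorithms in the statistical query (SQ) model [Kea98, FGR+17], which covers moment methods, gradient methods and the noise-tolerant algorithms for learning halfspaces. With $s$ views, for fixed even $s$, the exponent of the overhead is of order $k^{2/s}$. With about $2\ln k$ views it is of order $\log k$. The number of views does not depend on the dimension, the accuracy or the distance between the clusters.

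### 1.1 Related Work

With a single view, mixtures can be far harder to learn than their components. SQ algorithms in dimension $d$ need complexity $d^{\Omega(k)}$ for mixtures of Gaussians [DKS17] and $d^{\Omega(\sqrt k)}$ for mixtures of product distributions [CM19].

For two classes, Blum and Mitchell [BM98] use one of two conditionally independent views to supply noisy labels for the other. Balcan and Blum [BB10] use this to learn halfspaces from one labeled example. For $k$ classes, three views determine the component means when these are linearly independent in each view [AHK12]. Rank conditions matter for the noisy-label approach too: with a singular noise matrix, learning a three-class linear classifier is hard for SQ algorithms [DMRT25].

Without a rank condition, identifying a general mixture takes $2k-1$ repeated views [RSS14, VS19], and the known sample bounds are exponential in $k$. We avoid this barrier by producing a list of candidates, which suffices for clustering and density estimation.

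Smaller groups have been studied for mixed linear regression. The algorithm of [KSKO20] allows $O(\log k)$ examples per task when the regressors are well separated. That of [JSK+24] alternates subspace estimation with gradient steps and uses some batches of size about $\sqrt k$. Both are specific to regression.

Our methods are closest to the following two papers.

1. [CKLS09] observes that a cross-moment matrix between views has rank at most $k$ and reveals the span of the component means. We apply this observation to tensor features of two groups of views.
2. Diakonikolas and Kane [DK20] use moments of order $2m$ to cover $k$ hidden points, with exponent $O(m^2k^{1/m})$, and apply this to several parametric models. We give a different covering algorithm with exponent $O(mk^{1/m})$. We also let the coordinates of the points be chosen adaptively, which makes the reduction apply to every SQ algorithm.

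Our use of rare Gaussian directions follows an idea of Barak, Kothari and Steurer [BKS17]. The determinant argument in Lemma 4 is standard in linear bandits [DHK08].

### 1.2 This Work

The algorithm has two parts. The first keeps a short list of basis queries. A regression between two views either expresses a new query in this basis, for all heavy components at once, or shows that the basis should be extended. The basis is extended only $\tilde O(k)$ times.

The second part guesses the vector of answers that a component would give to the basis queries. Given a ball containing this vector, it finds a ball of half the radius with probability $e^{-O(mk^{1/m})}$. This probability is the same at every scale and does not depend on the positions of the other components.

Our assumption on the views is stronger than that of [CKLS09], who allow two different modalities and obtain polynomial time. In exchange, the simulation places no conditions on the components. Theorem 5 relaxes independence to a bound on the correlation between successive views, at the price of more views.

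## 2 The Setting

Let $P=\sum_{i=1}^k w_iP_i$ be a mixture on a measurable space $\mathcal X$, with $k\ge2$. We are given a threshold $w\in(0,1/k]$, and call component $i$ *heavy* if $w_i\ge w$. All tolerances and error parameters lie in $(0,1]$.

**Assumption 1** (*Repeated Views*) *A sample is obtained by drawing $i$ with probability $w_i$, and then drawing $x^{(1)},\dots,x^{(s)}$ independently from $P_i$. The index $i$ is not observed.*

For the upper bounds we write
$$s=2m,\qquad 1\le m\le\lceil\ln k\rceil,\qquad r=mk^{1/m}.$$
Thus $r=k$ for two views, $r=2\sqrt k$ for four, and $r\le e\lceil\ln k\rceil$ for $2\lceil\ln k\rceil$ views.

A *query* is a function $f:\mathcal X\to[-1,1]$, and we write $\mu_i(f)=\mathbf E_{P_i}[f]$. An *oracle for $P_i$ with tolerance $\tau$* answers $f$ with any number within $\tau$ of $\mu_i(f)$. It may depend on the past, but not on the algorithm's future coin tosses.

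A *learner* is a randomized algorithm with access to two such oracles. It may also query $P$ with the same tolerance. A number $T$ bounds its running time and the time to evaluate any of its queries or hypotheses, whatever answers it receives. Given a set of acceptable outputs for each pair $(i,j)$, the learner *succeeds on $(i,j)$* if, for all oracles for $P_i$ and $P_j$ with tolerance $\tau$, its output is acceptable with probability at least $1/2$. Learning one distribution is the case $i=j$.

An *$s$-view query* asks for the expectation of a function $\mathcal X^s\to[-1,1]$ under Assumption 1. Our simulation uses only *product queries*
$$\mathbf E\Big[\prod_{l=1}^s f_l(x^{(l)})\Big]=\sum_i w_i\prod_{l=1}^s\mu_i(f_l).$$
By Hoeffding's inequality, $Q$ adaptive queries can all be answered within $\eta$, with probability $1-\delta$, using $O(\eta^{-2}\log(2Q/\delta))$ fresh samples each. Running times count real arithmetic operations, with eigendecomposition and Gaussian sampling as polynomial-time primitives.

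### 2.1 A Summary of Our Results

We start from the following identity, which is immediate from Assumption 1.

**Lemma 1** *Let $f_1,\dots,f_n$ be queries, $\phi=(1,f_1,\dots,f_n)$, $\theta_i=(\mu_i(f_1),\dots,\mu_i(f_n))$ and $\psi_i=(1,\theta_i)$. Then*
$$M:=\mathbf E\Big[\Big(\bigotimes_{l\le m}\phi(x^{(l)})\Big)\Big(\bigotimes_{l>m}\phi(x^{(l)})\Big)^{\!\top}\Big]=\sum_iw_i(\psi_i\psi_i^\top)^{\otimes m}.$$

So $M$ has rank at most $k$ and dominates each term of the sum. These two properties lead to our main result.

**Theorem 1 (Simulation)** *Suppose Assumption 1 holds with $2m$ views. Given a learner with tolerance $\tau$ and time bound $T$, Algorithm 3 uses*
$$\mathrm{poly}\big(T,1/w,\log(2/\delta)\big)\cdot(k/\tau)^{O(r)}$$
*time and samples. With probability $1-\delta$, it returns a list containing an acceptable output for every pair of heavy components on which the learner succeeds.*

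The list can be turned into a single clustering.

**Theorem 2 (Clustering)** *Suppose Assumption 1 holds with $2m$ views and all components are heavy. Let $\beta=10^{-5}\epsilon^2w^5$. Suppose that a learner with tolerance $\tau$ and time bound $T$ succeeds, on every pair $i\ne j$, in finding $h:\mathcal X\to\{0,1\}$ with*
$$P_i(h=0)\le\beta,\qquad P_j(h=1)\le\beta .$$
*Then, with $\mathrm{poly}(T,\log(2/\delta))\cdot(\tau\epsilon w)^{-O(r)}$ time and samples and with probability $1-\delta$, we can find a classifier $\mathcal X\to[k]$ whose error on each component is at most $\epsilon$, up to a permutation of the labels.*

The classifier needs only one view of a new object.

**Corollary 1 (Convex Clusters)** *Suppose Assumption 1 holds with $2m$ views and all components are heavy. Suppose the $P_i$ are supported on points of $\mathbb Z^d$ with $b$-bit coordinates, and their supports have pairwise disjoint convex hulls. Then we can cluster with error $\epsilon$, with probability $0.99$, in time $(db/(\epsilon w))^{O(r)}$. With $2\lceil\ln k\rceil$ views, this is $(db/(\epsilon w))^{O(\log k)}$.*

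Here the gaps between clusters may be exponentially small, and $k$ may exceed $d$. For overlapping components we obtain density estimation.

**Theorem 3 (Density Estimation)** *Suppose Assumption 1 holds with $2m$ views and arbitrary weights. Suppose that a learner with tolerance $\tau$ and time bound $T$ always outputs a probability density with respect to a fixed measure, and succeeds on each $P_i$ in reaching total variation distance $\epsilon^2/16$. Then, with $\mathrm{poly}(T,1/\epsilon,\log(2/\delta))\cdot(k/\tau)^{O(r)}$ time and samples and with probability $1-\delta$, we can find a density within total variation distance $\epsilon$ of $P$.*

The algorithms for Theorems 1 and 2 access the data only through $s$-view queries. The next theorem applies to all algorithms of this kind.

**Theorem 4 (Lower Bound)** *Consider either of the following cases.*

*(a) $s=2m$ is fixed, $k=p^m$ for a sufficiently large prime $p$, and $r_*=(p-1)/2$.*

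*(b) $s\ge1$ is arbitrary, $k$ is a sufficiently large prime, and $r_*=\lfloor tk^{1/t}/8\rfloor$, where $t=\min(s,\lfloor(\ln k)/3\rfloor)$.*

*Let $N\ge e^{32s}$ be a multiple of $k$, and put $\tau=N^{-3}$ and $Q=\tau^{-r_*/600}$. There is a class of distributions, each identified exactly by $2r_*$ queries of tolerance $\tau$ in time $\mathrm{poly}(k,\log N)$. There is also a finite family of equal-weight mixtures, each consisting of $k$ members of this class with disjoint supports, with the following property.*

*Let an algorithm make at most $Q$ $s$-view queries of tolerance $1/Q$ to a uniformly random mixture in the family. Let it output either a classifier or a list of at most $Q$ distributions. For a suitable oracle, the probability that the classifier has error at most $1/2$ up to permutation, or that the list contains a component, is at most $1/N$.*

In this range $\tau\le k^{-3}$, so our upper bounds are $\tau^{-O(r)}$. Part (a) matches them for every fixed $m$. In part (b), $r_*=\Omega(\log k)$ always, which matches them for logarithmically many views. Also, $r_*=\omega(\log k)$ when $s=o(\log k)$, so that many views are necessary to reach exponent $O(\log k)$. The theorem concerns the general reduction, and particular classes, such as that of Corollary 1, may admit faster algorithms.

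Finally, the views may be correlated within a cluster.

**Theorem 5 (Correlated Views)** *Suppose that, given $i$, the views form a stationary Markov chain with marginal $P_i$, and consecutive views have maximal correlation at most a known $\rho<1$. Then Theorems 1–3 hold if each sample contains*
$$O\Big(\frac{m^2}{1-\rho}\log\frac{k}{\tau\epsilon w}\Big)$$
*views, of which the algorithm reads $2m$. Here $\epsilon=1$ for Theorem 1, and $w=\epsilon^2/(16k)$ for Theorem 3.*

## 3 Algorithms

We use the parameters
$$\lambda=\frac{w\tau^2}{16},\qquad n=\Big\lceil4k\log_2\frac1\lambda\Big\rceil,\qquad D=n+1,\qquad \eta=\frac w2\Big(\frac{\tau^2}{81D^3}\Big)^m,$$
$$K=1200\,(5k)^{1/m},\qquad J=\Big\lceil\log_2\frac{4\sqrt n}{\tau}\Big\rceil,\qquad L=\Big\lceil e^{6mKJ}\ln\frac{3nk}{\delta}\Big\rceil .$$
All product queries have tolerance $\eta$.

For a positive semidefinite (PSD) matrix $Z$ on $(\mathbb R^D)^{\otimes j}$, its *marginal* is its partial trace over all factors but the first. This is the PSD matrix $Y$ on $\mathbb R^D$ satisfying $g^\top Yg=\operatorname{tr}[(g^\top\otimes I)Z(g\otimes I)]$ for all $g$. It has the same trace as $Z$.

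The first algorithm guesses a vector whose tensor power is hidden in $Z$.

**Algorithm 1.** The input is a PSD matrix $Z_1$ of trace one on $(\mathbb R^D)^{\otimes m}$.

1. For $j=1,\dots,m$, let $Y_j$ be the marginal of $Z_j$, and let $U_j$ be the span of its eigenvectors with eigenvalue at least $1/K$. Draw a standard Gaussian vector $g_j$ in $U_j^\perp$ and set
$$Z_{j+1}=\frac{(g_j^\top\otimes I)Z_j(g_j\otimes I)}{g_j^\top Y_jg_j}.$$
Leave the loop if the denominator is zero.
2. Let $U$ be the sum of the spaces $U_j$ computed. Return a uniformly random point of the ball of radius $2$ in $U$.

The second algorithm applies the first at successively finer scales.

**Algorithm 2.** The input is a symmetric matrix $\widehat M$ whose entries are within $\eta$ of those of $M$.

1. Set $M^+=\widehat M+\eta D^mI$, $c=0\in\mathbb R^n$ and $R=\sqrt n$.
2. Repeat $J$ times:
   - Let $A$ be the linear map $(z_0,z)\mapsto(z_0,(z-z_0c)/R)$ on $\mathbb R\times\mathbb R^n$, and let $B=A^{\otimes m}M^+(A^{\otimes m})^\top$.
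   - Run Algorithm 1 on $B(B+wI)^{-1}$, scaled to trace one, and call the result $(y_0,y')$.
   - If $y_0\ge1/2$, replace $c$ by the projection of $c+Ry'/y_0$ onto $[-1,1]^n$. In either case, halve $R$.
3. Return $c$.

The third algorithm is the simulation.

**Algorithm 3.** Initially $f_1,\dots,f_n$ are all the zero function.

1. Estimate $M$ for the current $f_1,\dots,f_n$. Run Algorithm 2 independently $L$ times to obtain a set of candidates in $\mathbb R^n$.
2. For each ordered pair of candidates, run the learner $\lceil\log_2(3nk^2/\delta)\rceil$ times with fresh coins, letting one candidate stand for each oracle. Answer queries to $P$ by product queries.
3. When the learner sends a query $f$ to a candidate $c$, estimate by product queries the coefficients of
$$F(a)=\sum_iw_i\big(\mu_i(f)-a\cdot\theta_i\big)^2+\lambda\|a\|^2 .$$
Let $a$ minimize the estimate $\widehat F$ over $\|a\|\le2$. If $\widehat F(a)\le2\lambda$, answer $a\cdot c$. Otherwise replace the next unused zero function by $f$, abandon all runs, and return to Step 1.
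4. When all runs finish, return their outputs.

## 4 Proofs

We analyze the three algorithms in turn.

**Lemma 2 (Guessing Lemma)** *Let $x$ be a unit vector with $Z_1\succeq\frac1{4k}(xx^\top)^{\otimes m}$. With probability at least $e^{-6mK}$, Algorithm 1 returns $y$ with $\|y-x\|\le1/7$.*

PROOF: Call step $j$ *close* if $\operatorname{dist}(x,U_j)\le1/10$. Condition on the past, and suppose that step $j$ is not close. Let $v$ be the unit vector along the projection of $x$ onto $U_j^\perp$. Write $g_j=zv+g'$, where $z$ is standard normal and $g'\perp v$ is independent of $z$. Consider the event
$$E_j=\{\sqrt K\le z\le2\sqrt K\ \text{ and }\ g'^\top Y_jg'\le2\}.$$
The first condition has probability at least $\sqrt{K/(2\pi)}\,e^{-2K}\ge e^{-2K}$. The second has probability at least $1/2$, because $\mathbf E[g'^\top Y_jg']\le\operatorname{tr}Y_j=1$. So $E_j$ has probability at least $e^{-2K}/2$.

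Since $v\in U_j^\perp$, we have $v^\top Y_jv\le1/K$. On $E_j$, therefore,
$$g_j^\top Y_jg_j\le2z^2\,v^\top Y_jv+2g'^\top Y_jg'\le12,\qquad (g_j\cdot x)^2\ge K/100 .$$
Suppose also that $Z_j\succeq\alpha(xx^\top)^{\otimes(m-j+1)}$ with $\alpha>0$. Then on $E_j$ the denominator in Step 1 is at least $\alpha(g_j\cdot x)^2>0$, and
$$Z_{j+1}\succeq\frac{\alpha K}{1200}(xx^\top)^{\otimes(m-j)}=\alpha(5k)^{1/m}(xx^\top)^{\otimes(m-j)}.\tag{1}$$

With probability at least $(e^{-2K}/2)^m$, the event $E_j$ occurs at every step before the first close one, or at all steps if none is close. The second alternative is impossible. Indeed, $Z_{m+1}$ is the scalar $1$, while $m$ applications of (1) would give $Z_{m+1}\ge5k/(4k)$. So with at least this probability, $\operatorname{dist}(x,U)\le1/10$.

Each $Y_j$ has trace one, so $\dim U\le mK$. The point $y$ is thus within $1/10$ of the projection of $x$ onto $U$ with probability at least $20^{-mK}$. In that case $\|y-x\|\le\sqrt2/10\le1/7$. Finally, $(e^{-2K}/2)^m20^{-mK}\ge e^{-6mK}$. □

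**Lemma 3 (Covering Lemma)** *For each heavy $i$, Algorithm 2 returns $c$ with $\|c-\theta_i\|\le\tau/4$ with probability at least $e^{-6mKJ}$.*

PROOF: Initially $\|c-\theta_i\|\le R$. We show that each iteration preserves this with conditional probability at least $e^{-6mK}$. This suffices, since $R\le\tau/4$ after $J$ iterations.

The entrywise error bound gives $\|\widehat M-M\|\le\eta D^m$, so
$$M\preceq M^+\preceq M+2\eta D^mI.$$
At the start of any iteration, $R>\tau/4$ and $\|c\|\le\sqrt n$. Hence $\|A\|\le1+(1+\sqrt n)/R\le9\sqrt n/\tau$. By Lemma 1, $B=B_0+B_1$, where
$$B_0=\sum_jw_j\big((A\psi_j)(A\psi_j)^\top\big)^{\otimes m},\qquad B_1\succeq0,\qquad \operatorname{tr}B_1\le2\eta D^{2m}\Big(\frac{81n}{\tau^2}\Big)^m\le w .$$

Let $W=B(B+wI)^{-1}$. Since $B_0$ has rank at most $k$, Weyl's inequality bounds the $(k+l)$-th largest eigenvalue of $B$ by the $l$-th largest eigenvalue of $B_1$. As $z/(z+w)\le\min(1,z/w)$ for $z\ge0$, we obtain
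$$\operatorname{tr}W\le k+\operatorname{tr}B_1/w\le2k.\tag{2}$$

Put $u=(\theta_i-c)/R$, so that $\|u\|\le1$ and $A\psi_i=(1,u)$. Let $x=(x_0,x_0u)$ be the unit vector in this direction, so that $x_0\ge1/\sqrt2$. Let $\Pi=(xx^\top)^{\otimes m}$, an orthogonal projection of rank one. Because $i$ is heavy, $B\succeq w\Pi$. Inversion reverses the order of positive definite matrices, so
$$W=I-w(B+wI)^{-1}\succeq I-(\Pi+I)^{-1}=\tfrac12\Pi.\tag{3}$$

By (2) and (3), Lemma 2 applies to $W/\operatorname{tr}W$. With probability at least $e^{-6mK}$, we get $\|(y_0,y')-x\|\le1/7$. Then $y_0\ge1/2$ and
$$\|y'-y_0u\|\le\|y'-x_0u\|+|y_0-x_0|\le\sqrt2/7 .$$
It follows that $\|y'/y_0-u\|\le1/2$, so $c+Ry'/y_0$ is within $R/2$ of $\theta_i$. Projection onto the cube, which contains $\theta_i$, cannot increase this distance. □

**Lemma 4 (Basis Lemma)** *Suppose all product queries are answered within $\eta$. Whenever Step 3 of Algorithm 3 answers a query $f$, we have $|\mu_i(f)-a\cdot\theta_i|\le\tau/2$ for every heavy $i$. Moreover, the algorithm returns to Step 1 fewer than $n$ times.*

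PROOF: Associate with a query $f$ the vector $v(f)=(\sqrt{w_i}\,\mu_i(f))_{i\le k}$, whose norm is at most one. Let $V$ have columns $v(f_1),\dots,v(f_n)$. Then
$$F(a)=\|v(f)-Va\|^2+\lambda\|a\|^2 .$$
Each inner product $v(f)\cdot v(f')$ is a product query on two views. Hence, for $\|a\|\le2$,
$$|\widehat F(a)-F(a)|\le\eta(1+\|a\|_1)^2\le9\eta n\le\lambda .$$
The estimated Gram matrix has operator norm error at most $\eta n\le\lambda$, so $\widehat F$ is convex and can be minimized efficiently.

If the query is answered, then $F(a)\le3\lambda$. For heavy $i$ this gives $|\mu_i(f)-a\cdot\theta_i|\le\sqrt{3\lambda/w}\le\tau/2$.

Otherwise $F(a)>\lambda$ for all $\|a\|\le2$, and the regularization term gives the same bound for $\|a\|>2$. Thus
$$\lambda<\min_aF(a)=\lambda\,v(f)^\top(VV^\top+\lambda I)^{-1}v(f).$$
By the matrix determinant lemma, replacing a zero column of $V$ by $v(f)$ at least doubles $\det(VV^\top+\lambda I)$.

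After $yk$ replacements, $\operatorname{tr}VV^\top\le yk$. The arithmetic–geometric mean inequality then gives
$$2^{yk}\lambda^k\le(y+\lambda)^k,\qquad\text{that is,}\qquad \frac{2^y-1}{y}\le\frac1\lambda .$$
The left side of the last inequality increases with $y$. At $y=4\log_2(1/\lambda)\le4/\lambda$ it is at least $\lambda(\lambda^{-4}-1)/4>1/\lambda$, since $\lambda\le1/16$. Hence $yk<n$. □

PROOF: (Of Theorem 1) Use enough samples that all product queries are accurate with probability $1-\delta/3$. For the analysis, replace any inaccurate answer by the exact one. This changes the execution with probability at most $\delta/3$.

By Lemma 4 there are at most $n$ rounds. By Lemma 3 and the choice of $L$, except with probability $\delta/3$, every round has a candidate $c_i$ within $\tau/4$ of $\theta_i$ for each heavy $i$. Every answer given by such a candidate is valid for $P_i$, because
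$$|a\cdot c_i-\mu_i(f)|\le\|a\|\,\|c_i-\theta_i\|+\tau/2\le\tau .$$

Fix a round and a heavy pair $(i,j)$ on which the learner succeeds, and consider a run with $(c_i,c_j)$. If the run is abandoned, imagine continuing it with exact answers. This defines valid oracles for $P_i$ and $P_j$. So, conditionally on the past, the run finishes with an unacceptable output with probability at most $1/2$. The probability that all its repetitions do so is at most $\delta/(3nk^2)$. A union bound over rounds and pairs proves correctness, since every run finishes in the last round.

For the cost, note that $mK\le6000r$ and $J=O(\log(D/\tau))$. The time and sample size are polynomial in $T$, $D^m$, $1/\eta$ and $L$. They are therefore at most
$$\mathrm{poly}(T,1/w,\log(2/\delta))\cdot(D/\tau)^{O(r)}.$$
Now $D=O(k\ln(1/\lambda))$, and $(\ln(1/\lambda))^q\le q^q/\lambda$ for every $q\ge1$. Taking $q=O(r)$ and using $r\le k^2$ gives $D^{O(r)}\le k^{O(r)}/\lambda$, which proves the stated bound. □

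PROOF: (Of Theorem 2) We apply Theorem 1 twice and then select from the resulting list. Each of the three stages is given failure probability $\delta/3$. Put
$$\xi=\sqrt{\beta w},\qquad \zeta=4\sqrt{\beta/w},\qquad \zeta'=6\zeta/w .$$
Then $\xi\ge\beta$ and $\zeta'\le\epsilon w/8$.

*Pairwise classifiers.* The first application gives a list $\mathcal H$ containing an acceptable $h_{ij}$ for every $i\ne j$. We discard any outputs that are not classifiers.

*One set for each cluster.* Consider the following learner for a single $P_i$, with tolerance $\beta$. It queries $P_i(h=0)$ for every $h\in\mathcal H$, and keeps $h$ if the answer is at most $2\beta$. It then starts with $S=\mathcal X$. While some kept $h$ has estimated mass $P(S\cap\{h=0\})$ at least $2\xi$, it replaces $S$ by $S\cap\{h=1\}$. It performs at most $1/\xi$ replacements and returns $S$.

With valid answers, each replacement removes $P$-mass at least $\xi$, so the cap never interrupts the loop. Each kept $h$ has $P_i(h=0)\le3\beta$, and hence
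$$P_i(\mathcal X\setminus S)\le3\beta/\xi\le\zeta .$$
Every $h_{ij}$ is kept, so at the end $P(S\cap\{h_{ij}=0\})\le3\xi$. For $j\ne i$ this gives
$$P_j(S)\le\beta+3\xi/w\le\zeta .$$
Applying Theorem 1 to this learner yields a list $\mathcal S$ that contains such a set $S_i$ for every $i$.

*Selection.* For each $S\in\mathcal S$, estimate within $\zeta$ the product query
$$\Pr[x^{(1)}\in S,\ x^{(2)}\notin S]=\sum_jw_jP_j(S)(1-P_j(S)).$$
Retain $S$ if the estimate is at most $2\zeta$. Every $S_i$ is retained. For every retained $S$ the sum is at most $3\zeta$, so each $P_j(S)$ is within $\zeta'$ of $0$ or $1$. Define the *type* of $S$ to be $I(S)=\{j:P_j(S)>1/2\}$.

Let $S$ and $S'$ be retained sets, allowing also $S'=\emptyset$. If $I(S)\subseteq I(S')$, then $P(S\setminus S')\le\zeta'\le w/8$. Otherwise $P(S\setminus S')\ge w(1-2\zeta')\ge7w/8$. Estimates within $w/8$ therefore determine all inclusions among the types, and which types are empty.

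Every singleton occurs as a type, so the minimal nonempty types are exactly the $k$ singletons. Choose one set of each such type. Assign a point to the first chosen set containing it, or arbitrarily if there is none. The error on each component is at most $k\zeta'\le\epsilon$.

The second learner has time bound $\mathrm{poly}(|\mathcal H|,T,1/\beta)$, and $k\le1/w$. The stated cost follows from Theorem 1. □

PROOF: (Of Corollary 1) We use the following result [BFKV98; see also DV08]. For every distribution on $b$-bit points in dimension $d$, halfspaces can be learned to error $\beta'$ by an SQ algorithm whose time and inverse tolerance are $\mathrm{poly}(d,b,1/\beta')$.

The supports of $P_i$ and $P_j$ are finite and have disjoint convex hulls, so a hyperplane strictly separates them. Run this algorithm with $\beta'=\beta/2$ on the equal mixture of $P_i$, labeled $1$, and $P_j$, labeled $0$. A query $f(x,y)$ is answered by averaging the answers for $f(\cdot,1)$ under $P_i$ and $f(\cdot,0)$ under $P_j$. This learner satisfies the hypothesis of Theorem 2. □

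For density estimation, it remains to choose weights for the list. The bounded comparison function below is in the spirit of robust estimation over convex models [BB18].

PROOF: (Of Theorem 3) Let $\beta=\epsilon^2/16$. Apply Theorem 1 with $w=\beta/k$ and failure probability $\delta/2$, obtaining densities $p_1,\dots,p_H$. Let $\Omega$ be the set of probability vectors whose entries are all at least $\beta/H$, and write $q_\pi=\sum_l\pi_lp_l$.

Some $q^*=q_{\pi^*}$ with $\pi^*\in\Omega$ has $d_{TV}(P,q^*)\le3\beta$. The three contributions of $\beta$ come from the light components, the errors on the heavy components, and mixing with the uniform weight vector.

Run projected online gradient ascent on $\log q_\pi(x_t)$ over $\Omega$, using fresh samples $x_1,\dots,x_{T'}$ from $P$. Skip the update if all the $p_l$ vanish at $x_t$. Let $q_t$ be the density held before seeing $x_t$. The gradient entries $p_l(x_t)/q_t(x_t)$ are at most $H/\beta$. So for $T'=\mathrm{poly}(H,1/\beta,\log(2/\delta))$, the linearized regret bound of [Zin03] gives
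$$\frac1{T'}\sum_t\Big(\frac{q^*(x_t)}{q_t(x_t)}-1\Big)\le2\beta,$$
with skipped terms counted as zero.

Let $\chi_t=(q^*-q_t)/(q^*+q_t)$, with value zero where both densities vanish. Then $|\chi_t|\le1$ and $\chi_t\le(q^*/q_t-1)/2$. By Azuma's inequality, with probability $1-\delta/2$ the average of $\mathbf E_P[\chi_t]$ is at most $2\beta$. The average of $\mathbf E_{q^*}[\chi_t]$ is then at most $8\beta$. On the other hand, the Cauchy–Schwarz inequality gives
$$\mathbf E_{q^*}[\chi_t]=\frac12\int\frac{(q^*-q_t)^2}{q^*+q_t}\ge d_{TV}(q^*,q_t)^2 .$$
By convexity, the average of the $q_t$ is within $\sqrt{8\beta}+3\beta\le\epsilon$ of $P$. □

For the lower bound we need vectors with no short integer relation. In case (a), set $e_0=m$ and $t=s$. In case (b), set $p=k$ and $e_0=1$. In both cases $k=p^{e_0}$. Since $e\ln k\le tk^{1/t}\le k$ in case (b), for large $k$ we also have, in both cases,
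$$\max\big(10,(\ln k)/4\big)\le r_*\le k/2.\tag{4}$$

**Lemma 5** *There are vectors $a_1,\dots,a_{r_*}$ spanning $\mathbb F_p^{e_0}$ such that $\sum_lv_la_l\ne0$ for every integer vector $v$ with $0<\|v\|_1\le t$.*

PROOF: In case (a), take $a_l=(l,l^3,\dots,l^{2m-1})$, as in Berlekamp's codes for the Lee metric [Ber68]. These vectors span, by a Vandermonde determinant in the distinct values $l^2$.

Suppose $v$ were a relation. Form the multiset $\mathcal Z\subset\mathbb F_p$ with $|v_l|$ copies of $\operatorname{sign}(v_l)\,l$. It has at most $2m$ elements, and its odd power sums vanish up to degree $2m-1$. As $p>2m$, Newton's identities show by induction that all its odd elementary symmetric functions vanish. Hence $\mathcal Z=-\mathcal Z$. But $\mathcal Z$ is nonempty and never contains both $l$ and $-l$, a contradiction.

In case (b), $k^{1/t}\ge20$. The number of integer vectors with $\|v\|_1\le t$ is therefore at most
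$$\binom{2r_*+t}{t}\le\big(e(2r_*/t+1)\big)^t\le k .$$
Each nonzero one is nonzero modulo $k$, so it is a relation among uniformly random $a_l$ with probability $1/k$. By a union bound, some choice has no such relation. In particular $a_1\ne0$, so the vectors span. □

The construction hides a key in the means of each component, in such a way that the low-order moments of the mixture do not depend on it. The last step is the usual orthogonality argument for SQ lower bounds [BFJ+94].

PROOF: (Of Theorem 4) *The class.* In $\mathbb Z_N^{r_*}$, consider the subgroup of order $k$ formed by the vectors
$$h_j=\frac Np\big(\langle j,a_l\rangle\big)_{l\le r_*},\qquad j\in\mathbb F_p^{e_0}.$$
Identify $\mathbb F_p^{e_0}$ with the additive group of the field $\mathbb F_k$. For each coset $C$, let $\theta_C$ be its lexicographically first element. Let $\kappa_C\in\mathbb F_k^{n'}$ encode $\theta_C$ in base $k$, with $n'=\lceil r_*\log_kN\rceil$. These keys are distinct.

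For $\theta=\theta_C+h_j$, let $P_\theta$ be the distribution on tuples
$$(l,z,y,b)\in[r_*]\times[0,2\pi)\times\mathbb F_k^{n'}\times\mathbb F_k$$
whose density with respect to the uniform probability measure is
$$g_\theta(l,z)\cdot k\,\mathbf 1[b=\kappa_C\cdot y+j],\qquad g_\theta(l,z)=1+\frac1N\cos\Big(z-\frac{2\pi\theta_l}{N}\Big).$$
The mixture associated with $C$ has components $P_\theta$ for $\theta\in C$. Their supports are disjoint. Inner products below are taken under the uniform measure.

The queries $\mathbf 1[l=l_0]\cos z$ and $\mathbf 1[l=l_0]\sin z$ have expectations equal to $1/(2r_*N)$ times the cosine and sine of $2\pi\theta_{l_0}/N$. Since $N\ge2r_*$, tolerance $N^{-3}$ determines this cosine and sine within $1/N$. Distinct $N$-th roots of unity are at least $4/N$ apart. So $2r_*$ queries determine $\theta$, and hence $P_\theta$, in time $\mathrm{poly}(k,\log N)$.

*The coordinates $(l,z)$.* Let $D_C$ be the density of an $s$-view sample. Let $G_C$ be its marginal density on these coordinates, so that
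$$G_C=\frac1k\sum_{\theta\in C}\ \sum_{E\subseteq[s]}N^{-|E|}\prod_{q\in E}\cos\Big(z_q-\frac{2\pi\theta_{l_q}}N\Big).$$
Let $G_0$ be the average of $G_C$ over all cosets.

As a function of $\theta$, a term with $|E|\le t$ is a combination of characters $\exp(2\pi\mathrm i\,v\cdot\theta/N)$ with $\|v\|_1\le t$. By Lemma 5, those with $v\ne0$ average to zero on every coset. These terms therefore do not depend on $C$, and $G_C=G_0$ if $t=s$.

If $t<s$, we are in case (b) with $t=\lfloor(\ln k)/3\rfloor$. Then $k^{1/t}\le e^6$, so $r_*\le51t$. Since $N\ge4s^2$,
$$\|G_C-G_0\|_\infty\le2\sum_{j>t}(s/N)^j\le N^{-(t+1)/2}.$$
Thus in all cases
$$\|G_C-G_0\|_\infty\le\xi:=N^{-r_*/102}.\tag{5}$$

*The coordinates $(y,b)$.* Let $\omega$ be a nontrivial additive character of $\mathbb F_k$. Then
$$k\,\mathbf 1[b=\kappa_C\cdot y+j]=\sum_{u\in\mathbb F_k}\omega\big(u(b-\kappa_C\cdot y-j)\big).$$
So $\Delta_C=D_C-G_C$ is a combination of the characters $\prod_q\omega(u_q(b_q-\kappa_C\cdot y_q))$ with $(u_q)\ne0$, whose coefficients depend only on the $(l,z)$ coordinates. Each such character determines $\kappa_C$. The functions $\Delta_C$ are therefore pairwise orthogonal. Moreover, by (4) and $N\ge e^{32s}$,
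$$\|\Delta_C\|_2^2\le\|D_C\|_2^2\le\|D_C\|_\infty\le(2k)^s\le N^{r_*/4}.$$
By Bessel's inequality, for any query $f$ at most $N^{r_*/4}\xi^{-2}$ cosets have $|\langle f,\Delta_C\rangle|>\xi$. For every other coset, (5) shows that $\langle f,G_0\rangle$ is within $2\xi\le N^{-r_*/200}=1/Q$ of the true answer.

Let the oracle answer $\langle f,G_0\rangle$ whenever this is valid, and exactly otherwise. Fix the algorithm's coins, and follow the execution in which all answers come from $G_0$. This is the actual execution for all but
$$QN^{r_*/4}\xi^{-2}\le N^{r_*/3}$$
cosets.

*The output.* A fixed list of length $Q$ contains a component for at most $Q$ cosets. Now suppose that a fixed classifier $\hat c$ has error at most $1/2$ for $C$, under some matching of labels to components. Averaged over $\theta\in C$, the matched label has probability at least $1/2$ under $P_\theta$. Under the density $g_\theta\le2$, this average is at most $2/k\le1/4$. So some $\theta\in C$ and some label $a$ satisfy
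$$\langle\mathbf 1[\hat c=a],\,P_\theta-g_\theta\rangle\ge1/4 .$$
As above, the functions $P_\theta-g_\theta$ from different cosets are orthogonal, and their squared norms are at most $2k$. The squared norms of the $k$ indicators sum to one. Bessel's inequality therefore allows at most $32k\le N^2$ such cosets.

There are $N^{r_*}/k\ge N^{r_*-1}$ cosets in all, and the algorithm succeeds on at most $3N^{r_*/3}$ of them. By (4), this is a fraction of at most $1/N$. Averaging over the coins completes the proof. □

PROOF: (Of Theorem 5) Given $i$, the transition operator has norm at most $\rho$ on the mean-zero functions in $L^2(P_i)$. Its $g$-th power thus has norm at most $\rho^g$ there. By the Markov property, if $F$ depends on the views up to time $t$ and $|F|,|f|\le1$, then
$$\big|\mathbf E[Ff(x^{(t+g)})\mid i]-\mathbf E[F\mid i]\,\mu_i(f)\big|\le\rho^g .$$
By induction, evaluating a product query on $2m$ views spaced $g$ apart introduces a bias of at most $2m\rho^g$.

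Take $g=\lceil\ln(4m/\eta)/(1-\rho)\rceil$, where $\eta$ is the smallest tolerance used, and reduce the sampling error to $\eta/2$. Then all product queries are answered within $\eta$. The only other access to the data is to single views in Theorem 3, and these still have distribution $P$. Since $\ln(1/\eta)=O(m\log(k/(\tau\epsilon w)))$ in all three theorems, the required length $2mg$ is as stated. □

## References

[AHK12] A. Anandkumar, D. Hsu, and S. M. Kakade. A method of moments for mixture models and hidden Markov models. In *COLT*, 2012.

[BB10] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3), 2010.

[BB18] Y. Baraud and L. Birgé. Rho-estimators revisited: General theory and applications. *Annals of Statistics*, 46(6B), 2018.

[Ber68] E. R. Berlekamp. *Algebraic Coding Theory*. McGraw-Hill, 1968.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

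[BFKV98] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

[BKS17] B. Barak, P. K. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *STOC*, 2017.

[BM98] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

[CKLS09] K. Chaudhuri, S. M. Kakade, K. Livescu, and K. Sridharan. Multi-view clustering via canonical correlation analysis. In *ICML*, 2009. See also K. Chaudhuri and S. M. Kakade, Technical Report TTI-TR-2008-5.

[CM19] S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC*, 2019.

[DHK08] V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

[DK20] I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. In *FOCS*, 2020.

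[DKS17] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[DMRT25] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

[DV08] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114, 2008.

[FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2), 2017.

[JSK+24] A. Jain, R. Sen, W. Kong, A. Das, and A. Orlitsky. Linear regression using heterogeneous data batches. In *NeurIPS*, 2024.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

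[KSKO20] W. Kong, R. Somani, S. M. Kakade, and S. Oh. Robust meta-learning for mixed linear regression with small batches. In *NeurIPS*, 2020.

[RSS14] Y. Rabani, L. J. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *ITCS*, 2014.

[VS19] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47(5), 2019.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
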